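# An Elementary Proof of the Lyapunov-like Theorem for Predefined-Time Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the sufficient condition for predefined-time stability due to Jiménez-Rodríguez, Muñoz-Vázquez, Sánchez-Torres, Defoort and Loukianov. The original hypotheses are kept: solutions are taken in the sense of Filippov, and a continuous, positive definite, radially unbounded function satisfies a differential inequality away from the origin. After a known change of variable, it suffices to look at the last point where a graph crosses a straight segment. This gives one estimate, from which Lyapunov stability, the settling-time bound and its sharpness in the equality case are read off. Neither Lyapunov's theorem nor the comparison lemma is used, and for ordinary or Dini derivatives no integration is needed. The same argument gives the companion theorem on ultimate boundedness.

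## I. Introduction

A controller that must meet a deadline needs more than asymptotic convergence. Under *finite-time stability* each trajectory settles after a finite time [1], [2], and under *fixed-time stability* one bound on that time serves all initial states [3]. *Predefined-time stability* asks, in addition, that the designer be able to assign the bound by tuning parameters [4].

Jiménez-Rodríguez *et al.* [5, Theorem 1] gathered several Lyapunov conditions for this property into one theorem. Their proof has three stages. It obtains asymptotic stability from Lyapunov's theorem, solves an auxiliary nonlinear differential equation, and returns to the system by the comparison lemma [6]. A related theorem in [7] also rests on the comparison lemma, combined with a change of time scale.

A second approach separates variables and expresses the settling-time bound as an integral [8], [9]; see also the review [10]. The shortest version known to us in the present setting is that of Xiao *et al.* [11, Theorem 1]. They take asymptotic stability from Lyapunov theory, observe that a bounded function of the Lyapunov function decreases at least at a constant rate, and integrate up to the arrival time. That proof is written for a smooth vector field and a quadratic Lyapunov function, and it does not address sharpness. For discontinuous systems, see the survey [12] and the simple proof of a finite-time theorem in [13].

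This note proves the whole of [5, Theorem 1] from the chain rule and elementary properties of continuous functions. The two ingredients are not new. Normalizing the decay rate to a constant appears in [5, Remark 2] (for $p=0$) and in [11], and constant-rate conditions go back to [1]. Taking a last crossing is the classical way to deduce monotonicity from Dini derivatives, as in Zygmund's lemma [14, Ch. VI]. The simplification comes from crossing with a segment of *positive height*. The crossing then occurs away from the origin, so arrival at the origin and permanence there need no separate analysis, and stability follows from the same estimate.

## II. Preliminaries

### A. Notation

We write $\mathbb R_+=(0,\infty)$ and $\mathbb R_{\ge0}=[0,\infty)$, and $\|\cdot\|$ is the Euclidean norm. The upper right Dini derivative of a real function $w$ is
$$D^+w(\tau)=\limsup_{\eta\downarrow0}\frac{w(\tau+\eta)-w(\tau)}{\eta}.$$

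Consider continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at $0$. Those with limit $1$ at infinity form the class $\mathcal K^1$, and the unbounded ones form the class $\mathcal K_\infty$.

### B. On predefined-time stability

The system under study is
$$\dot x=f(x;\rho),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
with tunable parameters $\rho\in\mathbb R^l$ and an equilibrium at the origin. As in [5], $f$ may be discontinuous, and each $x_0$ determines a Filippov solution $x(t)$.

Existence is understood in the usual sense that a solution which remains bounded is defined for all $t\ge0$. This is automatic if solutions are taken on $\mathbb R_{\ge0}$ from the outset, as in [5]. It also holds whenever $f$ is measurable and locally bounded [15, §7].

**Definition 1.** For a given $\rho$, the origin of (1) is

- *Lyapunov stable* if all solutions exist on $\mathbb R_{\ge0}$ and each $\epsilon>0$ admits a $\delta>0$ such that $\|x_0\|<\delta$ implies $\|x(t)\|<\epsilon$ for all $t\ge0$;
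- *fixed-time stable* if, in addition, the settling time $T(x_0)=\inf\{\tau\ge0: x(t)=0\text{ for all }t\ge\tau\}$ is bounded on $\mathbb R^n$.

**Definition 2.** The origin of (1) is *predefined-time stable* if each $T_c>0$ admits a $\rho$ that makes it fixed-time stable with $\sup_{x_0}T(x_0)\le T_c$.

Since the Lyapunov function $V$ is only continuous, $\dot V$ stands for $D^+(V\circ x)$. This is the derivative in the comparison lemma [6, Lemma 3.4] on which [5] relies, and it equals the ordinary derivative whenever the latter exists. Remark 1 covers inequalities that hold almost everywhere.

### C. A crossing lemma

**Lemma 1.** *Let $t>0$ and let $w:[0,t]\to\mathbb R_{\ge0}$ be continuous. If $D^+w(\tau)\le-1$ at every $\tau\in(0,t)$ with $w(\tau)>0$, then*
$$w(t)\le\max\{w(0)-t,\,0\}.\tag{2}$$
*If $D^+w(\tau)=-1$ at all such $\tau$, then (2) is an equality.*

*Proof.* Suppose that $w(t)>0$ and $w(t)>w(0)-t$. Join a point slightly above $(0,w(0))$ to a point slightly below $(t,w(t))$ by a segment $\ell$. For small enough displacements, $\ell$ is positive and has slope greater than $-1$. Since $w$ starts below $\ell$ and ends above it, there is a last $\tau\in(0,t)$ with $w(\tau)=\ell(\tau)$, and $w>\ell$ on $(\tau,t]$. Then $w(\tau)>0$ and $D^+w(\tau)\ge\ell'>-1$, a contradiction.

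If (2) is strict, then $0\le w(t)<w(0)-t$. Exchange "above" and "below". The segment is again positive, now with slope less than $-1$, and the last crossing has $w(\tau)>0$ and $D^+w(\tau)\le\ell'<-1$. This proves the second claim. ∎

## III. A Direct Proof of the Lyapunov Characterization

The following is [5, Theorem 1]. The positivity of $\kappa'$, which is implicit in the division in (3), is written out.

**Theorem 1.** *Let $\kappa\in\mathcal K^1$ be differentiable on $\mathbb R_+$ with $\kappa'>0$, and let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be continuous, positive definite and radially unbounded. Suppose that each $T_c>0$ admits $\rho\in\mathbb R^l$ and $p\in[0,1)$ such that, along the solutions of (1),*
$$\dot V(x)\le-\frac{1}{(1-p)T_c}\,\frac{\kappa(V(x))^p}{\kappa'(V(x))}\tag{3}$$
*whenever $x\ne0$. Then the origin is predefined-time stable. If equality holds in (3), then $\sup_{x_0}T(x_0)=T_c$.*

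*Proof.* Fix $T_c$, the corresponding $\rho$ and $p$, and a solution $x$. Put
$$h(r)=T_c\,\kappa(r)^{1-p},\qquad v=V\circ x,\qquad w=h\circ v.\tag{4}$$
The function $h$ increases strictly from $0$ towards $T_c$, and the right-hand side of (3) is $-1/h'(V(x))$. Where $w(\tau)>0$, the continuity of $v$ gives
$$w(\tau+\eta)-w(\tau)=\big(h'(v(\tau))+o(1)\big)\big(v(\tau+\eta)-v(\tau)\big),$$
so $D^+w(\tau)=h'(v(\tau))\,D^+v(\tau)\le-1$. By Lemma 1, as long as the solution exists,
$$h(V(x(t)))\le\max\{h(V(x_0))-t,\,0\}.\tag{5}$$
All three conclusions are read off from (5).

*Stability.* We have $V(x(t))\le V(x_0)$, so the solution is bounded and exists for all $t\ge0$. Given $\epsilon>0$, every sufficiently small $x_0$ has $V(x_0)$ below the positive number $\min_{\|y\|\ge\epsilon}V(y)$. For such $x_0$, $\|x(t)\|<\epsilon$ for all $t\geq0$.

*Settling time.* We have $x(t)=0$ for all $t\ge h(V(x_0))$. Hence $T(x_0)\le h(V(x_0))<T_c$.

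*Sharpness.* Equality in (3) gives $D^+w=-1$ where $w>0$, and so equality in (5). Then $T(x_0)=h(V(x_0))$, which tends to $T_c$ as $\|x_0\|\to\infty$. ∎

**Remark 1.** Another common convention takes $v$ to be locally absolutely continuous, as it is for locally Lipschitz $V$, and requires (3) only at almost every time. The hypothesis of Lemma 1 still holds.

Indeed, consider a compact time interval on which $v>0$ and (3) holds almost everywhere. There $v$ is decreasing. On the range of $v$, the function $h$ is monotone and everywhere differentiable, so $h'$ is integrable. An everywhere differentiable function with integrable derivative is absolutely continuous [16, Theorem 7.21]. Since $v$ is monotone, $w=h\circ v$ is absolutely continuous as well, and $\dot w\le-1$ almost everywhere. All difference quotients of $w$ on the interval are therefore at most $-1$, and they equal $-1$ in the equality case.

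**Remark 2.** The following steps of the earlier proofs are no longer needed.

*(i)* Both [5] and [11] begin by invoking asymptotic stability. For continuous $V$ and discontinuous $f$, this calls for a nonsmooth version of Lyapunov's theorem. Here stability follows from (5).

*(ii)* The proofs in [5] and [7] solve a scalar equation, in our notation $\dot y=-1/h'(y)$, and compare $v$ with $y$. The textbook comparison lemma assumes a locally Lipschitz right-hand side, which $-1/h'$ need not be. Here there is no auxiliary equation, and even the continuity of $\kappa'$ is unnecessary.

*(iii)* To extend the integration in [11] to the hypotheses of Theorem 1, one must justify integrating a Dini inequality, establish the arrival time, and keep the solution at the origin afterwards. The first paragraph of the proof of Lemma 1 replaces all three steps, without using uniqueness of solutions.

Subtracting a constant from $w$ gives the companion result [5, Theorem 2].

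**Theorem 2.** *Let $\kappa$ and $V$ be as in the first sentence of Theorem 1, and let $\alpha_1,\alpha_2\in\mathcal K_\infty$ satisfy $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$. Given $T_c,\mu>0$, suppose that $\rho$ and $p\in[0,1)$ are such that (3) holds whenever $\|x\|\ge\mu$. Then every solution of (1) satisfies*
$$\|x(t)\|\le\alpha_1^{-1}(\alpha_2(\mu))\qquad\text{for all }t\ge T_c.$$
*If $V(x)=\alpha(\|x\|)$ with $\alpha\in\mathcal K_\infty$, the bound can be taken to be $\mu$.*

*Proof.* With $h$ as in (4), put $w(t)=\max\{h(V(x(t)))-h(\alpha_2(\mu)),\,0\}$. Where $w>0$ we have $\|x\|>\mu$, and hence $D^+w\le-1$ as before. By Lemma 1, $w(t)\le w(0)$. Thus $V(x(t))\le\max\{V(x_0),\alpha_2(\mu)\}$, and the solution exists for all $t\ge0$.

Since $w(0)<T_c$, the lemma also gives $w(t)=0$ for $t\ge T_c$. For these times, $\alpha_1(\|x(t)\|)\le V(x(t))\le\alpha_2(\mu)$. The last claim follows on taking $\alpha_1=\alpha_2=\alpha$. ∎

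## IV. Application: A Robust Predefined-Time Controller

### A. Problem statement

In [5, Section IV], the task of steering an affine system to a manifold is reduced to the control of
$$\dot s=u+\Delta(t),\qquad s\in\mathbb R^m,\qquad\|\Delta(t)\|\le\delta,\tag{6}$$
where only the bound $\delta$ on the disturbance is known. This system is not autonomous. Lemma 1 concerns a single function of time, so it applies regardless.

### B. Analysis of the controller

Take $\kappa$ as in Theorem 1, and let $\rho_1>0$, $0\le\rho_2<1$, $\rho_3>\delta$ and $\rho_4\ge0$. For $s\neq0$, the feedback proposed in [5] is
$$u=-\frac{\kappa(\|s\|)^{\rho_2}}{(1-\rho_2)\rho_1\,\kappa'(\|s\|)}\,\frac{s}{\|s\|}-\rho_3\frac{s}{\|s\|+\rho_4}.\tag{7}$$
The estimate of [5, Corollary 1] is recovered as follows.

**Corollary 1.** *Let $s:\mathbb R_{\ge0}\to\mathbb R^m$ be locally absolutely continuous and satisfy (6)–(7) at almost every time at which $s\ne0$. Then $\|s(t)\|\le b:=\delta\rho_4/(\rho_3-\delta)$ for all $t\ge\rho_1$. In particular, if $\rho_4=0$, then $s(t)=0$ for all $t\ge\rho_1$.*

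*Proof.* Define $h$ by (4) with $T_c=\rho_1$ and $p=\rho_2$. At almost every time with $\|s\|>b$,
$$\frac{d}{dt}\|s\|\le-\frac1{h'(\|s\|)}+\delta-\frac{\rho_3\|s\|}{\|s\|+\rho_4}\le-\frac1{h'(\|s\|)}.$$
By Remark 1, Lemma 1 applies to $w=\max\{h(\|s\|)-h(b),\,0\}$. Since $w(0)<\rho_1$, we get $w(t)=0$ for all $t\ge\rho_1$. ∎

## V. Conclusion

The Lyapunov-like theorem of [5], including its equality case, was proved under its original hypotheses by comparing $T_c\,\kappa(V)^{1-p}$ with a segment of positive height. The resulting estimate (5) contains stability, settling and sharpness at once. Shifting the same function by a constant gave the ultimate bound and the estimate for the robust controller.
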